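# Near-Optimality of Nested Tournament Policies for Sampling from an Unknown Totally Positive Hierarchy of Fixed Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a search that builds a solution in at most $d$ random stages. Every partial solution can be extended any number of times, using one of at most $K$ options, with conditionally independent results. The qualities of partial solutions are hidden real numbers that evolve by unknown Markov transitions. For fixed $d$ and $K$, we give one policy that is nearly optimal whenever the transition densities are totally positive of order two. It reaches any reward level at expected cost $O(T\log^{8d}2T)$, where $T$ is the least expected cost for a policy that knows the model. A corresponding bound holds for the sum of the sampling cost and the shortfall from a known upper bound on rewards. If total positivity is weakened to stochastic monotonicity, a cost of order $T^d$ can be unavoidable.**

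***Index Terms*—Partitioned random search, sequential sampling, total positivity, unknown distributions.**

## I. Introduction

Consider a random search that draws a region, then a subregion, and so on, until it obtains a point whose reward can be evaluated. The searcher may return to any earlier region and draw from it again. The quality of a region must be inferred from costly observations made inside it. The goal is to obtain a large reward cheaply, without knowing the probability laws that govern the hierarchy.

Castañon, Streltsov, and Vakili [2], building on Chow and Robbins [4] and Weitzman [19], solve the problem with one stage and known distributions: it is optimal to sample only the option of largest index. Their motivation is global optimization, including the partitioned random search of Tang [18], and they note that the distributions are seldom known in practice. Keller and Oldale [14] obtain an index rule for a branching search in which the model is known and intermediate outcomes are visible.

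With unknown distributions, Nishihara, Lopez-Paz, and Bottou [17] show that $K$ unrelated options can force a loss of a factor $K$. With one layer of hidden qualities, the problem is a many-armed bandit. There, Katz-Samuels and Jamieson [13] and Zhao *et al.* [20] give nearly matching instance-dependent bounds for finding an arm of large mean, the latter by sequential halving [12]. For deeper hierarchies, the methods of [1], [7] adapt to unknown smoothness, and [10] uses random paths under piecewise smooth priors. These guarantees are expressed through smoothness parameters. We know of none that compares a method with the best policy for each individual hierarchical model in a nonparametric class.

We prove such a comparison. The qualities are assumed to be real numbers, the supply of subregions is unlimited, and the transitions have monotone likelihood ratios. No smoothness, moment, or parametric assumption is made. The main result is that, for fixed depth and number of options, *knowing the whole model saves at most a polylogarithmic factor in cost*. The policy chooses its samples using only comparisons between observations. We also show that stochastic monotonicity alone does not suffice: with one option per stage and no intermediate costs, pure random search then has the best possible worst-case exponent.

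The difficulty begins with two hidden layers. The best way to evaluate a region may then be an adaptive search inside it, and independent samples from the region can be polynomially less informative. We therefore compare two regions by holding tournaments among their subregions, where each match is itself such a comparison. We show that this recursion nearly matches every adaptive test designed with knowledge of the model.

Several ingredients are borrowed. Nested search appears as a heuristic in [3], knockouts with increasingly careful matches in [5], [6], and the division of a budget among geometric scales in [15], [16]. Lemma 1 is a standard type of estimate for Hellinger processes [8], [9]. Lemma 3 is an analogue of the single-option theorem of [2].

Section II defines the problem. Section III introduces two indexes that measure what a policy with a known model can do. Section IV constructs the policy and proves the main results.

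## II. Mathematical Formulation

The *stages* and *options* are the vertices and arcs of a finite directed acyclic graph, with parallel arcs allowed. At most $K$ options leave any stage. The *height* of a stage is the length of the longest path leaving it, and the initial stage has height $d\ge1$.

Each stage has a closed set of real *states*, equipped with a $\sigma$-finite measure. Each option $i$ has a cost $c_i\ge0$ and a transition density $f_i(x,y)$. Stages of height zero are *terminal*. The states of a terminal stage are either *rewards* in $[0,M]$ or *signals*. Signals carry no reward and can represent repeatable noisy evaluations of a partial solution.

These data define a random tree. Its root lies at the initial stage and has a fixed state. For each option $i$ leaving its stage, a node with state $x$ has infinitely many children. Given $x$, their states are independent with density $f_i(x,\cdot)$. The subtrees of the children are generated independently in the same way.

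At each step, a policy selects a leaf and observes its state. It pays one unit, plus $c_i$ for each edge of option $i$ on the path to that leaf that has not been used before. States of other nodes are never observed. Policies may be randomized.

Let $N$ be the total cost, and let $Z$ be the largest observed reward, with $Z=0$ initially. For $0<z\le M$, let $\tau_z$ be the cost incurred until $Z\ge z$. For a price $\kappa>0$, define

$$T^*(z)=\inf_\pi \mathrm E^\pi\tau_z,\qquad J^\pi=\mathrm E^\pi[M-Z+\kappa N],\qquad J^*=\inf_\pi J^\pi .$$

The criterion $J^\pi$, evaluated at stopping, is the cost criterion of [2]. Both infima range over *informed* policies, which know all densities and the root state. An *uninformed* policy knows only the graph, the costs, $M$, and $\kappa$.

### A. Total Positivity (TP) Assumption

For every option $i$ and all $x>x'$ and $y>y'$,

$$f_i(x,y)f_i(x',y')\ge f_i(x,y')f_i(x',y).\tag{1}$$

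This holds for independent additive increments with log-concave densities and for one-parameter natural exponential families. It is unaffected by strictly increasing changes of scale. No relation between different options is required.

Write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The function $\log$ has base two.

## III. Index Formulation

Let $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $H$ is a metric, $H^2$ is jointly convex, and

$$2H^2(P,Q)\le\int\frac{(dP-dQ)^2}{dP+dQ}\le4H^2(P,Q),\tag{2}$$

$$\mathrm E_QX\le2\mathrm E_PX+4mH^2(P,Q)\quad\text{if }0\le X\le m.\tag{3}$$

### A. Testing and Search Indexes

A *probe* of a node is an informed policy that takes a bounded number of steps, all in the subtree of that node. Its cost $N$ excludes edges above the node. Its *transcript* consists of its random seed and its observations. Let $P_x$ be the law of the transcript when the node has state $x$.

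Fix $z$, and call the observation of a reward at least $z$ a *success*. For states of a common stage, define

$$D(x,y)=\sup\frac{H^2(P_x,P_y)}{\mathrm E_xN+\mathrm E_yN},\qquad R(x)=\sup\frac{P_x(\text{success})}{\mathrm E_xN},$$

where the suprema are over probes with positive expected cost. At a terminal stage, $D(x,y)=\frac12$ for $x\ne y$, and $R$ is the indicator of success. By truncation, $R(\text{root})$ also bounds the success-to-cost ratio of unbounded policies. Hence

$$R(\text{root})\ge1/T^*(z).\tag{4}$$

*Example:* Suppose that a node in state $y$ has only ordinary children. In state $x$, each child is special with probability $\epsilon<1/2$. Leaves are Bernoulli with mean $1/3$ below ordinary children and $2/3$ below special ones. The TP assumption holds.

Taking one leaf per child gives squared Hellinger distance $O(\epsilon^2)$ per observation. Now take $O(\log(1/\epsilon))$ leaves below one child, enough that their average exceeds $1/2$ with probability at most $\epsilon/8$ under $y$ and at least $\epsilon/2$ under $x$. By (3), $D(x,y)\gtrsim\epsilon/\log(1/\epsilon)$. Independent samples from a region can thus nearly square the cost of evaluating it.

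### B. Reduction to One Child

Let $P,Q$ be the transcript laws of a probe under two states. We use the following observation twice. Stopping the probe early on an event $E$ reduces $H^2$ by at most $(P(E)+Q(E))/2$, since the transcripts are unchanged outside $E$.

Let $h_n$ be the squared Hellinger distance between the two conditional laws of the $n$th observation given the past. Set $h_n=0$ after stopping. If the past has zero density under $Q$, any value in $[0,1]$ may be assigned to $h_n$.

*Lemma 1:* Let $\bar h=\mathrm E_P\min\{1,\sum_nh_n\}$. Then $\bar h/10\le H^2(P,Q)\le26\bar h$.

*Proof:* Let $L_n$ be the likelihood ratio of $Q$ to $P$ after $n$ steps. We have $\mathrm E_P[\sqrt{L_n}\mid\text{past}]=(1-h_n)\sqrt{L_{n-1}}$. The squared distance at a stopping time $\sigma$ is therefore

$$H_\sigma^2=\mathrm E_P\sum_{n\le\sigma}\sqrt{L_{n-1}}\,h_n\le H^2(P,Q).$$

First stop when $L_n\le1/4$, and let $E$ be the event that this occurs. Then $P(E)\le8H_\sigma^2$ and $\mathrm E_P\sum_{n\le\sigma}h_n\le2H_\sigma^2$. This proves the lower bound.

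Next stop when $L_n\ge4$ or $h_1+\dots+h_n\ge1$, and redefine $E$ accordingly. The displayed identity gives $H_\sigma^2\le4\bar h$. Also $P(E)\le\bar h+2H_\sigma^2\le9\bar h$, so $Q(E)\le34\bar h$ by (3). The observation above gives the upper bound. □

*Lemma 2:* Suppose that $H^2(P,Q)\le\rho(\mathrm E_PN+\mathrm E_QN)$ throughout a class of probes closed under early stopping. Then $H^2(P,Q)\le36\rho\,\mathrm E_PN$ throughout that class.

*Proof:* Assume $\rho>0$ and put $m=1/(16\rho)$. Let $a_P,a_Q$ be the two expectations of $\min\{N,m\}$. Stop the probe just before its cost would exceed $m$. The resulting transcript determines $\min\{N,m\}$, and its squared distance is at most $\rho(a_P+a_Q)$. By (3), $a_Q\le2a_P+(a_P+a_Q)/4$, so $a_Q\le3a_P$. For the original probe, Markov's inequality now gives

$$H^2(P,Q)\le\rho(a_P+a_Q)+\frac{a_P+a_Q}{2m}\le36\rho a_P.\qquad\square$$

Call a probe *simple* if it stays within the subtree of one fixed child.

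*Lemma 3:* At a nonterminal stage the following hold.

1) If $D(x,y)>0$, some simple probe satisfies $H^2(P_x,P_y)\gtrsim D(x,y)(\mathrm E_xN+\mathrm E_yN)$.
2) If $R(x)>0$, some simple probe satisfies $P_x(\text{success})\ge\frac12R(x)\mathrm E_xN$.

In both cases the probe can be chosen to satisfy $N\ge1+c_i$, where $i$ is the option of its child.

*Proof:* Take any probe. For each child $v$, construct a simple probe $\pi_v$ that runs it while simulating all other subtrees under parent state $x$. The simulation is part of the seed. Under $x$, the expected costs of the probes $\pi_v$ sum to $\mathrm E_xN$. Their success probabilities sum to at least that of the original probe. This proves 2).

Let $\rho$ be the supremum defining $D(x,y)$, restricted to simple probes. Given the parent state, the conditional law of an observation below $v$ depends only on earlier observations below $v$. Thus the terms $h_n$ for $\pi_v$ are the terms of the original probe at steps below $v$. Lemma 1, subadditivity of $\min\{1,\cdot\}$, and Lemma 2 give

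$$H^2(P_x,P_y)\lesssim\sum_v\mathrm E_x\min\Big\{1,\sum_{n\text{ below }v}h_n\Big\}\lesssim\sum_vH^2(P_x^{\pi_v},P_y^{\pi_v})\lesssim\rho\,\mathrm E_xN.$$

Hence $D(x,y)\lesssim\rho$, which proves 1).

Whether a probe takes a first step depends only on its seed. Conditioning on that event changes neither ratio and ensures $N\ge1+c_i$. □

### C. Consequences of Total Positivity

The TP assumption is in force from here through Theorem 1.

*Lemma 4:* Let $x,y,v$ be states lying between states $x_-\le x_+$ of the same stage. Every probe satisfies

$$H^2(P_x,P_y)\lesssim D(x_-,x_+)\,\mathrm E_vN.$$

*Proof:* This is immediate at a terminal stage. At any other stage, we first show that

$$H^2(P_x,P_y)\lesssim H^2(P_x,P_w)\quad\text{if }y\text{ lies between }x\text{ and }w.\tag{5}$$

Fix a past and the next leaf. To obtain their joint density, compose the transition densities along the path to that leaf. At each node of the path, insert the likelihood of the observations that branch off there. Multiplication by a nonnegative function of one variable preserves (1). So does composition $\int f(x,s)f'(s,y)\,ds$, by the basic composition formula [11]. The conditional densities $p_x,p_y,p_w$ of the next observation are consequently in likelihood ratio order whenever they are defined.

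Suppose $x<y<w$; the reverse order is symmetric. Let $\varphi$ be a nonincreasing version of $\sqrt{p_x/p_y}$, clipped to $[\epsilon,1/\epsilon]$. Likelihood ratio order implies stochastic order, so

$$2\int\sqrt{p_xp_w}\le\int\varphi p_w+\int\frac{p_x}{\varphi}\le\int\varphi p_y+\int\frac{p_x}{\varphi}\le2\int\sqrt{p_xp_y}+2\epsilon .$$

Thus $h_n$ for $(x,y)$ is at most $h_n$ for $(x,w)$. This remains true on pasts of zero density if we use the convention $0$ for the first pair and $1$ for the second. Lemma 1 with $P=P_x$ proves (5).

By (5) and Lemma 2, $D(x,y)\lesssim D(x,w)$. Applying this at both ends shows that $D$ of any two states in $[x_-,x_+]$ is $\lesssim D(x_-,x_+)$. Finally,

$$H^2(P_x,P_y)\le2H^2(P_v,P_x)+2H^2(P_v,P_y),$$

and Lemma 2 bounds both terms as required. □

Fix parent states $x\ge y$ and an option $i$. Represent the equal mixture of $f_i(x,\cdot)$ and $f_i(y,\cdot)$ as the law of $\xi(t)$, with $\xi$ nonincreasing and $t$ uniform on $(0,1)$. Call $t$ the *type* of a child; small types are good. By (1), the two parents generate types with densities $1+\beta$ and $1-\beta$, where $\beta$ is nonincreasing, $|\beta|\le1$, and $\int\beta=0$. The function $B(t)=\int_0^t\beta$ is concave and nonnegative.

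For integers $k$, put $g_k=2^{-|k|-1}$. Let $t_k=g_k$ for $k\le0$ and $t_k=1-g_k$ for $k>0$. Define

$$\Delta_k=[t_{k-1},t_{k+1}],\qquad\alpha_k=B(t_k)/g_k\in[0,1].$$

For a simple probe using option $i$, let $P^t$ be its transcript law when the child has state $\xi(t)$. Put $\delta_k=\sup_{t,t'\in\Delta_k}H(P^t,P^{t'})$. The next lemma splits the information about the parent into contributions from these ranges of types.

*Lemma 5:* Every such probe satisfies $H^2(P_x,P_y)\lesssim\sum_kg_k\alpha_k^2\delta_k^2$.

*Proof:* Let $\chi_k$ be the piecewise linear function equal to one at $t_k$ and zero at all other $t_{k'}$. Put $\gamma_k=(B\chi_k)'$. Then $\gamma_k$ is supported on $\Delta_k$, $\int\gamma_k=0$, and $\sum_k\gamma_k=\beta$ almost everywhere.

Concavity gives $|\beta(t)|\le B(t)/\min\{t,1-t\}$. On $\Delta_k$ we have $B\le2B(t_k)$, $\min\{t,1-t\}\ge g_k/2$, and $|\chi_k'|\le2/g_k$. Hence $|\gamma_k|\le8\alpha_k$.

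Define the measures

$$\Gamma_k=\int\gamma_k(t)P^t\,dt,\qquad Q_k=\int_{\Delta_k}P^t\,dt,\qquad\bar P=\int_0^1P^t\,dt.$$

The positive and negative parts of $\gamma_k$ have a common integral $m_k\lesssim\alpha_kg_k$. Thus $\Gamma_k=m_k(U_k-V_k)$, where $U_k,V_k$ are mixtures of the laws $P^t$, $t\in\Delta_k$. By convexity, $H(U_k,V_k)\le\delta_k$. Also $m_k(U_k+V_k)\le8\alpha_kQ_k$. By (2),

$$\int\frac{(d\Gamma_k)^2}{dQ_k}\le32\alpha_km_k\delta_k^2\lesssim g_k\alpha_k^2\delta_k^2.$$

The laws $P_x,P_y$ equal $\bar P\pm\sum_k\Gamma_k$, and $\sum_kQ_k\le2\bar P$. By (2) and the Cauchy–Schwarz inequality,

$$H^2(P_x,P_y)\le\int\frac{(\sum_kd\Gamma_k)^2}{d\bar P}\le2\sum_k\int\frac{(d\Gamma_k)^2}{dQ_k}.\qquad\square$$

## IV. Near-Optimality of Nested Tournament Policies

### A. The Procedures

Fix an integer $\Lambda\ge2$. All budgets are at most $2^\Lambda$. The following procedures are defined by induction on height. Each call uses fresh children and fresh randomness.

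**Knockout.** A knockout with option $i$, $r<\Lambda$ rounds, and budget $u$ has $2^r$ entrants, which are children produced by option $i$. In round $\ell=0,\dots,r-1$, the remaining entrants are paired, and each pair plays a duel with budget $2^{\ell-r}u/\Lambda$. Winners advance in an *upward* knockout, and losers advance in a *downward* knockout. We require

$$u\ge2^{r+1}(1+c_i).\tag{6}$$

The entrants cost at most $u/2$ in total, and so do the duels.

A *schedule* for budget $m$ is a triple $(i,r,n)$ with $0\le r<\Lambda$ and $n\in\{1,2,4,\dots,2^{\Lambda-1}\}$, such that $u=m/(2K\Lambda^2n)$ satisfies (6). A stage has at most $K\Lambda^2$ schedules. If $r<\Lambda$ and $2^{r+1}(1+c_i)\le u_0\le m/(2K\Lambda^2)$, rounding to a power of two gives a schedule with

$$u\ge u_0,\qquad n\ge\frac{m}{4K\Lambda^2u_0}.\tag{7}$$

**Duel.** A duel with budget $m$ compares two nodes of the same stage. At a terminal stage, if $m\ge2$, both are observed and the larger wins. A fair coin decides if they are equal or if $m<2$.

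At a nonterminal stage, run $n$ upward and $n$ downward knockouts for every schedule. A fair coin determines which of the two nodes supplies each entrant. An upward knockout votes $+1$ if its survivor came from the first node, and $-1$ otherwise. A downward knockout votes with the opposite signs. Give each vote the weight $n^{-1/2}$, and let $S$ be the weighted sum of all votes. The first node wins if $S>0$, the second if $S<0$, and a fair coin decides if $S=0$.

**Search.** A search of a leaf observes it if the budget $m$ is at least one. A search of any other node performs $n$ trials for every schedule. A trial consists of an upward knockout among children of the node, followed by a search of the survivor with budget $u$.

Each schedule costs at most $2nu=m/(K\Lambda^2)$, so duels and searches stay within their budgets. None of the procedures depends on $z$.

### B. Reliability of Duels

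Call the duels at a stage *$A$-reliable* if, for all states $x\ge y$ and budgets $m$, the node in state $x$ wins with probability

- at least $1/2$ in all cases, and
- at least $1-1/(8\Lambda)$ when $mD(x,y)\ge A$.

*Lemma 6:* Consider an upward knockout with $r$ rounds, budget $u$, and $A$-reliable duels. Let the entrant states be independent with law $\mu$. Suppose that a state $x$ satisfies

$$\mu\{y:y\ge x\text{ or }D(x,y)<\theta\}\le b+\theta/\rho\quad\text{for all }\theta>0.\tag{8}$$

If $r'\le r$, $2^{r'}b\le1/8$, and $u\ge16\Lambda^22^rA/\rho$, then an entrant in state $x$ survives the first $r'$ rounds with probability at least $1/2$.

*Proof:* Its opponent in round $\ell$ comes from a block of $2^\ell$ other entrants. Apply (8) with $\theta=A\Lambda2^{r-\ell}/u$. The probability that some state in this block lies in the exceptional set is at most $2^\ell b+1/(16\Lambda)$. If none does, the duel is lost with probability at most $1/(8\Lambda)$. The sum over $\ell<r'$ is less than $1/2$. □

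Put $A_j=(C_0K^2\Lambda^8)^j$, where $C_0$ is a sufficiently large absolute constant. The other constants in the next two proofs do not depend on $C_0$.

*Proposition 1:* Duels at stages of height at most $j$ are $A_j$-reliable.

*Proof:* This is clear at height zero. Assume it for $j-1$, and consider a nonterminal stage of height at most $j$. The duel treats its two nodes symmetrically. Let the first have state $x$ and the second have state $y\le x$.

*Step 1: Every vote has nonnegative mean.* Fix an option and use the notation of Lemma 5. Entrant types are independent and uniform. Give an entrant the label $+1$ if it comes from the first node and $-1$ otherwise. Given the types, the labels have means $\beta(t)$ and are independent of the outcomes of the matches.

Let $G_\ell$ be the distribution function of a survivor's type after $\ell$ upward rounds. Let $q_\ell(t,t')$ be the probability that type $t$ beats type $t'$ in round $\ell$. Then $G_0(s)=s$, and

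$$G_{\ell+1}(s)-G_\ell(s)=\iint_{t\le s<t'}(2q_\ell(t,t')-1)\,dG_\ell(t)\,dG_\ell(t').\tag{9}$$

The integrand is nonnegative by induction. With the positive measure $\nu=-d\beta$, the mean vote after $\ell$ rounds is

$$\int\beta\,dG_\ell=\int(G_\ell(s)-s)\,\nu(ds)\ge0.\tag{10}$$

Downward knockouts are symmetric under $t\mapsto1-t$. The votes are independent, so $S$ stochastically dominates the same weighted sum of fair signs. The first node therefore wins with probability at least $1/2$.

*Step 2: Locate the information.* Write $D=D(x,y)$ and suppose $mD\ge A_j$. Take the simple probe of Lemma 3, with option $i$. Let $w(t)$ be its expected cost given type $t$, and put $W=\int w\ge1+c_i$. Lemmas 3 and 5 give

$$D\lesssim\sum_kg_k\alpha_k^2\delta_k^2/W.$$

Terms with $|k|>\Lambda$ sum to at most $2^{-\Lambda}\le D/C_0$. Thus some $|k|\le\Lambda$ satisfies

$$g\alpha^2\rho\gtrsim D/\Lambda,\qquad\text{where }g=g_k,\quad\alpha=\alpha_k,\quad\rho=\delta_k^2/W.\tag{11}$$

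Assume $k\le0$. The other case is the mirror image, using downward knockouts.

Write $\Delta_k=[a,b]$, so that $a=g/2$ and $3g/2\le b\le2g$. If $t\le a$ and $t'\ge b$, some type in $[t,t']$ has expected cost at most $W/(t'-t)\le3W/(2t')$. Apply Lemma 4 with the state of this type as $v$, and with arbitrary pairs of types in $\Delta_k$. This gives

$$D(\xi(t),\xi(t'))\gtrsim\rho t'\qquad(t\le a,\ t'\ge b).\tag{12}$$

*Step 3: Find a knockout that extracts it.* Let $r$ be the largest nonnegative integer with $2^rb\le1/8$, or zero if there is none. Then

$$\frac1{32g}\le2^r\le\frac1g,\qquad r+1<\Lambda,\qquad2^rb\le\frac34.$$

Consider an upward knockout with option $i$, $r+1$ rounds, and budget

$$u\ge u_0:=\frac{C_1\Lambda^2A_{j-1}}{\rho g},$$

where $C_1$ is a large absolute constant. Since $1/\rho\ge1+c_i$, the budget $u_0$ satisfies (6) for $r+1$ rounds.

By (12), every state $\xi(t)$ with $t\le a$ satisfies (8), with $\rho$ reduced by an absolute factor. Such an entrant survives $r$ rounds with probability at least $1/2$, by Lemma 6 if $r\ge1$ and trivially if $r=0$. Hence

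$$G_r(s)\ge2^{r-1}s\ge\frac{s}{64g}\quad(s\le a),\qquad G_r(b)\le2^rb\le\frac34.$$

The final duel has budget $u/(2\Lambda)$. By (12) and induction, $2q_r(t,t')-1\ge1/2$ whenever $t\le a$ and $t'\ge b$. Equation (9) yields

$$G_{r+1}(s)-G_r(s)\ge\tfrac12G_r(\min\{s,a\})\big(1-G_r(\max\{s,b\})\big).$$

For $s\le b$, the right side is at least $2^{-10}\min\{s/g,1\}$. For $s>b$, it is at least $2^{-8}(1-G_r(s))$. Since $G_r(s)\ge s$, both cases give

$$G_{r+1}(s)-s\ge2^{-10}\big(\min\{s/g,1\}-s\big).$$

The function $\min\{s/g,1\}$ is the uniform distribution function on $[0,g]$. By (10), the mean vote is therefore at least $2^{-10}B(g)/g=2^{-10}\alpha$.

*Step 4: Add the votes.* By (11) and $mD\ge A_j$,

$$u_0\lesssim\frac{\alpha^2m}{C_0K^2\Lambda^5}.$$

For large $C_0$, (7) supplies a schedule of the kind used in Step 3 with $n\gtrsim C_0K\Lambda^3/\alpha^2$. All other votes have nonnegative means, so $\mathrm ES\gtrsim(C_0K\Lambda^3)^{1/2}$. The squares of all the weights sum to at most $2K\Lambda^2$. Hoeffding's inequality gives

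$$P(S\le0)\le\exp\Big(-\frac{(\mathrm ES)^2}{4K\Lambda^2}\Big)\le\frac1{8\Lambda}$$

when $C_0$ is large enough. □

### C. The Near-Optimal Policy

*Proposition 2:* Let $x'\ge x$ be states at a stage of height at most $j$. If $mR(x)\ge A_j$, a search with budget $m$ of a node in state $x'$ succeeds with probability at least $1/2$.

*Proof:* This is clear at height zero. For the induction step, write $R=R(x)$, so that $R\ge2^{-\Lambda}$.

*Step 1: Choose a target.* Take the simple probe of Lemma 3, with option $i$. Let $\mu$ be the law with density $f_i(x,\cdot)$, and now let $\xi$ be its nonincreasing quantile function. Let $p(t)$ and $w(t)$ be the success probability and expected cost of the probe given child state $\xi(t)$. Then $W=\int w\ge1+c_i$ and $\int p\ge RW/2$.

Discard the types with $t<R/8$ and those with $p(t)<Rw(t)/8$. The integral of $p$ over the remaining types is at least $RW/4$. The integral of $1/t$ over them is at most $\ln(8/R)\le3\Lambda$. Hence some type $a\ge R/8$ satisfies

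$$R(\xi(a))\ge R/8,\qquad p(a)\ge\rho W,\qquad\text{where }\rho=\frac{R}{12\Lambda a}.\tag{13}$$

In particular, $1/\rho\ge1+c_i$. Our target is the set $U=\{y:y\ge\xi(a)\}$.

*Step 2: A dichotomy.* For each $b\in[2a,1)$, choose $s_b\in[a,b]$ with $w(s_b)\le2W/b$. Call $b$ *productive* if $p(s_b)\ge p(a)/4$. In that case $R(\xi(s_b))\ge\rho b/8$.

Let $b_*\le2$ be the supremum of $2a$ and all productive values. By (13) and the preceding inequality, some state $y_*\le\xi(a)$ satisfies

$$R(y_*)\ge\rho b_*/16.\tag{14}$$

If $b_*<b<1$, then $b$ is not productive, and (3) gives $H^2(P^a,P^{s_b})\ge p(a)/8$. Thus $\xi(b)<\xi(a)$, and Lemma 4 gives

$$D(y,y')\gtrsim\rho b\qquad(y\in U,\ y'\le\xi(b)).\tag{15}$$

*Step 3: Pass to state $x'$.* Let $\mu'$ have density $f_i(x',\cdot)$. Integrating (1) shows that

$$\mu'(V)\mu(U)\le\mu'(U)\mu(V)$$

for every upper set $V\supseteq U$. Put $\lambda=\mu'(U)/a$. Since $\mu(U)\ge a$, we obtain $\lambda\ge1$ and

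$$\mu'\{y:y>\xi(b)\}\le\lambda b\qquad(b_*<b<1).$$

Together with (15), this shows that each state in $U$ satisfies (8) under $\mu'$, with $b$ replaced by $\lambda b_*$ and $\rho$ replaced by an absolute multiple of $\rho/\lambda$. Indeed, take $b=b_*+C\theta/\rho$; if $b\ge1$, the required bound is trivial.

*Step 4: Repeat a suitable trial.* Let $r$ be the largest nonnegative integer with $2^r\lambda b_*\le1/8$, or zero if there is none. Then $2^r\lambda b_*>1/16$. Since $b_*\ge R/4$, we also have $r<\Lambda$. Consider a trial with option $i$, $r$ rounds, and

$$u\ge u_0:=\frac{C_2\Lambda^2A_{j-1}}{\rho b_*},$$

where $C_2$ is a large absolute constant. Because $2^r\le2/b_*$, the budget $u_0$ satisfies (6).

By Lemma 6, or trivially if $r=0$, the survivor has state in $U$ with probability at least $2^{r-1}\lambda a\ge a/(32b_*)$. By (14) and induction, the search of such a survivor succeeds with probability at least $1/2$.

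By (13),

$$u_0\lesssim\frac{a}{b_*}\cdot\frac{m}{C_0K^2\Lambda^5}.$$

Thus (7) supplies $n\gtrsim C_0b_*/a$ independent trials, each succeeding with probability at least $a/(64b_*)$. For large $C_0$, one of them succeeds with probability at least $1/2$. □

Define the policy $\pi^\circ$ as follows. In phase $\Lambda=2,3,\dots$, search the root twice with parameter $\Lambda$ and budget $2^\Lambda$. Let $\pi^\circ_\kappa$ be the same policy, stopped before the first phase $\Lambda$ for which $M-Z\le\kappa2^\Lambda$. Both policies are uninformed.

***Theorem 1:*** There is an absolute constant $C$ with the following property. Put

$$\Phi(T)=K^{2d}\big[C(\log T+d\log(2dK))\big]^{8d}.$$

For every model of Section II satisfying the TP assumption:

1) $\mathrm E^{\pi^\circ}\tau_z\le T^*(z)\,\Phi(T^*(z))$ for every $z$ with $T^*(z)<\infty$;
2) $J^{\pi^\circ_\kappa}\le J^*\,\Phi(1+J^*/\kappa)$.

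*Proof:* Fix $T\ge1$. Let $\Lambda_0\ge2$ be the least integer such that

$$2^\Lambda\ge T(C_0K^2\Lambda^8)^d\quad\text{for all }\Lambda\ge\Lambda_0.$$

If $\Lambda_0>2$, the inequality fails at $L=\Lambda_0-1$. Hence

$$L<\log T+8d\log(C_0KL)\le\log T+8d\log(16C_0dK)+L/2.$$

It follows that $L\lesssim\log T+d\log(2dK)$. Since $2^{\Lambda_0}<2T(C_0K^2L^8)^d$, a suitable $C$ gives $2^{\Lambda_0+3}\le T\Phi(T)$. This also holds if $\Lambda_0=2$.

Suppose that $R(\text{root})\ge1/T$. By Proposition 2, each phase from $\Lambda_0$ on fails with probability at most $1/4$, independently of the others. The first successful one, $\Lambda'$, therefore satisfies $\mathrm E2^{\Lambda'}\le2^{\Lambda_0+1}$. The cost through that phase is at most $2^{\Lambda'+2}$. Part 1) follows from (4).

For 2), note that $J^*\ge\min\{M,\kappa\}$. If $M\le4\kappa$, the policy stops immediately and pays $M\le4J^*$. Otherwise put $T=4J^*/\kappa$ and $z=M-4J^*$.

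If $z>0$, an informed policy with $J^\pi\le2J^*$ succeeds with probability at least $1/2$ and has $\mathrm EN\le T/2$. Hence $R(\text{root})\ge1/T$. Since $2^{\Lambda_0}\ge T$, our policy stops no later than the start of phase $\Lambda'+1$. If $z\le0$, the same holds with $\Lambda'=\Lambda_0$.

Stopping before phase $\Lambda$ gives $M-Z+\kappa N\le3\kappa2^\Lambda$. Thus $J^{\pi^\circ_\kappa}\le12\kappa2^{\Lambda_0}$, which proves 2) after enlarging $C$. □

In particular, the expected cost in 1) is $T^{1+o(1)}$ whenever $T=T^*(z)\to\infty$ and $d\log(K\log T)=o(\log T)$. The next theorem shows that stochastic monotonicity is insufficient, and that exponential dependence on depth is necessary when $K\ge2$.

***Theorem 2:*** Let the stages form a line, with all $c_i=0$ and $z=M=1$.

1) Let $K=1$ and $d,n\ge2$. For every uninformed policy, there is a model with stochastically increasing transitions such that $T^*(z)\le dn$ and $\mathrm E\tau_z\ge n^d/8$. Conversely, in every model with $K=1$, sampling independent paths from the root gives $\mathrm E\tau_z\le2(4T^*(z))^d$.
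2) Let each nonterminal stage have $K$ options. For every uninformed policy, there is a TP model with $T^*(z)=1$ and $\mathrm E\tau_z\ge K^d/2$.

*Proof:* 1) Mark each edge independently with probability $1/n$. Let $s(v)$ be the length of the initial run of marked edges on the path from the root to $v$. This is the state of $v$ when $v$ is not a leaf.

Fix an integer $Q\ge2$ and numbers $V_0,\dots,V_{Q-1}\in[0,1/2]$, and put $\eta=1/(2dQ)$. A leaf with $s(v)=d$ has reward one. Any other leaf draws $\ell$ uniformly from $\{0,\dots,Q-1\}$ and has reward

$$\frac{\ell+V_\ell+\eta s(v)}{2Q}.$$

All transitions are stochastically increasing.

An informed policy reads $s(v)$ from the reward. It samples a fresh path below the deepest node known to have a fully marked path. Each step makes progress with probability $1/n$, so $T^*(z)\le dn$.

Now choose the $V_\ell$ independently and uniformly, and let $m=\lfloor n^d/4\rfloor$. Compare the search with a fictitious one in which every observation is $(\ell+V)/(2Q)$, with fresh uniform $\ell$ and $V$. The two searches can be coupled to agree through step $m$ or until the first success, except with probability $(m^2+m)/Q$. The two terms account for a repeated index $\ell$ and for the shifts $\eta s(v)$.

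In the fictitious search, the choices are independent of the marks. It therefore selects a fully marked leaf within $m$ steps with probability at most $mn^{-d}\le1/4$. For large $Q$, some choice of the $V_\ell$ gives $P(\tau_z\le m)\le1/2$. Hence $\mathrm E\tau_z\ge n^d/8$.

For the converse, write $T=T^*(z)$. Some informed policy succeeds within $4T$ steps with probability at least $1/2$. By exchangeability, we may assume that it opens the children of each node in order. During those steps it stays within a fixed set of at most $(4T)^d$ leaves. A single path thus succeeds with probability at least $1/(2(4T)^d)$.

2) Use states $\{0,1\}$ and root state one. At each stage, one option copies the state and all others produce zero. These transitions satisfy (1), and $T^*(z)=1$. Each observation tests only one of the $K^d$ option sequences. If the copying options are chosen uniformly at random, every uninformed policy needs at least $K^d/2$ observations on average. □

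*Remark 1—Computation:* At each level of recursion in phase $\Lambda$, the budgets sum to at most $2^{\Lambda+1}$. By (6), a call with budget $m$ makes at most $m$ immediate subcalls. The phase therefore needs $O(dK\Lambda^22^\Lambda)$ elementary operations, counting a comparison of two observations as one operation.

*Remark 2—Limitations:* The exponent $8d$ has not been optimized. We do not know whether, for $K=1$, the factor $\Phi(T)$ can be replaced by a polynomial in $d$ and $\log T$. The proof also uses the unlimited supply of children, as [2] uses unlimited resampling. It does not cover a fixed partition with few cells per region.
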